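\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{note}{Note}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\Sol}{\operatorname{Sol}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ols}{\widehat\theta_{\mathrm{ols}}}
\newcommand{\als}{\widehat\theta_{\mathrm{als}}}
\newcommand{\alss}{\widehat\theta_{\mathrm{als},\sigma}}

\begin{document}

\begin{frontmatter}
\title{Necessary and sufficient conditions for invariance and existence\\
of adjusted least squares hypersurface fits}
\author{Claude}
\date{Autonomous unpublished manuscript}

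\begin{abstract}
The adjusted least squares estimator fits an algebraic hypersurface to points observed with Gaussian errors of unknown variance. Usevich and Markovsky gave sufficient conditions on a set of monomials for this estimator to exist and to be invariant under rotations, scalings and translations. We give necessary and sufficient conditions for arbitrary spaces of polynomials. For every positive definite error covariance, we determine all affine transformations under which the fitted hypersurface is invariant. For monomial bases that involve all variables, and isotropic errors, these are the similarities that preserve the span of the basis, with exactly one exceptional model in each odd dimension $q\ge3$. We also determine all Euclidean normalizations that make the ordinary least squares fit invariant. Finally, we characterize the spaces for which the adjusted estimator exists for all data; here the covariance may be singular.
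\end{abstract}
\end{frontmatter}

\section{Introduction}

Fix linearly independent real polynomials $\phi_1,\dots,\phi_m$ in $q$ variables, and let $V$ be their span. Each nonzero $f=\theta^\top\phi\in V$ defines an algebraic hypersurface
\[
Z(f):=\{x\in\R^q : f(x)=0\}.
\]
In hypersurface fitting, one selects $f$ so that $Z(f)$ passes close to a finite set $\cD=\{d^{(1)},\dots,d^{(N)}\}$. Conics, spheres and unions of hyperplanes correspond to particular choices of $V$.

The \emph{ordinary least squares} estimator $\ols$ minimizes $\sum_k f(d^{(k)})^2$ over polynomials of unit norm. It is in general inconsistent when the points carry $\cN(0,\sigma^2\Sigma_0)$ errors. The \emph{adjusted least squares} (ALS) estimators remove the bias from the cost function. There is one version $\alss$ for known $\sigma$, and another version $\als$ that estimates $\sigma$ as well. They are due to Kukush, Markovsky and Van Huffel \cite{KMV} for quadrics, and to Shklyar \cite{ShPhD} and Markovsky \cite{Mar} for higher degrees.

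A fit should exist, and it should follow the data when the data are moved. For quadrics, invariance under similarities was studied in \cite{SKMV}. The closest results to ours are those of Usevich and Markovsky \cite[Theorems 4--6]{UM}, where $V$ is spanned by monomials. For $\Sigma_0=I$, they proved that $\als$ is invariant
\begin{itemize}
\item under uniform scalings, for any monomials;
\item under orthogonal transformations, if each degree that occurs is represented by all its monomials (the same holds for $\ols$ and $\alss$ with the Bombieri norm);
\item under translations, if $V$ consists of all polynomials up to some degree.
\end{itemize}
They also proved that $\als$ exists if some monomial has odd degree in the noisy variables.

Later work concerns equivariant fitting of two lines \cite{Sh16}, convergence rates for known covariance \cite{GMSS}, and other noise distributions \cite{SKL}. Invariant normalizations of the unadjusted fit have long been studied for conics and circles \cite{Boo,Che}. To our knowledge, it has not been determined whether the conditions of \cite{UM} are necessary, or whether $\als$ has further symmetries.

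\paragraph{Contribution of the paper}
Our main result, Theorem~\ref{thm:main}, describes the whole group of affine invariances of $\als$, for every $V$ with $m\ge2$ and every positive definite $\Sigma_0$. Such a transformation has to preserve $V$. In addition, either it rescales the Laplacian of the noise on products of elements of $V$, or it belongs to an explicit rank-one case of odd degree. The second case does occur: the fit by surfaces $x_1x_2x_3=c$ is invariant under unequal scalings of the axes. As consequences, $\als$ is translation invariant exactly when $V$ is closed under differentiation, and the fit by general hypersurfaces of a given degree in dimension $q\ge2$ is invariant under no bijection other than a similarity.

Most of the work lies in necessity. Invariance compares only real zero sets, and these need not determine $V$. For instance, $\spn\{1,x^3\}$ and $\spn\{1,(x+1)^3\}$ have the same zero sets in $\R$. We therefore compare the sets of data moments that lead to a given fit.

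Two further theorems complete the picture. Theorem~\ref{thm:norm} characterizes invariance of $\ols$ under affine maps, and of $\alss$ under similarities, for any Euclidean norm. Theorem~\ref{thm:exist} characterizes existence of $\als$. In particular, the odd degree condition of \cite{UM} is necessary.

Section~\ref{sec:notation} fixes the notation. Existence is treated in Section~\ref{sec:exist}, because it is used in the study of invariance in Section~\ref{sec:inv}. Section~\ref{sec:examples} contains examples that can be checked by hand.

\section{Notation and background}\label{sec:notation}

\subsection{Polynomials and multidegrees}

Let $r$ be the largest degree of an element of $V$. We write $V_{<r}$ for the subspace of elements of degree less than $r$, and
\[
V^2:=\spn\{fg : f,g\in V\},\qquad fV:=\{fg : g\in V\}.
\]
Let $\cP$ be the space of polynomials of degree at most $2r$, and $\cP^*$ its dual. For a subspace $U\subset\cP$, its annihilator is $U^\perp\subset\cP^*$. The composition of a functional $\lambda$ with an operator $A$ is written $\lambda A$.

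We call $V$ \emph{monomial} if it is spanned by $x^\alpha$, $\alpha\in\fA$, for a finite set $\fA\subset\mathbb Z_+^q$. Put $|\alpha|_s:=\alpha_1+\dots+\alpha_s$ and $|\alpha|:=|\alpha|_q$. The sets $\{\alpha:|\alpha|=k\}$ are \emph{degree sets}, and the sets $\{\alpha:|\alpha|\le k\}$ are \emph{triangular}. A \emph{lower set} contains, with each $\alpha$, all multidegrees $\beta\le\alpha$.

\subsection{Deconvolution and the heat operator}

Let
\[
L:=\frac12\sum_{i,j=1}^q(\Sigma_0)_{ij}\,\partial_i\partial_j .
\]
This operator is nilpotent on $\cP$, so $e^{tL}$ is a polynomial in $t$. For $\xi\sim\cN(0,\Sigma_0)$ we have the classical formula
\begin{equation}\label{eq:heat}
e^{tL}p(x)=\E\,p(x+\sqrt t\,\xi),\qquad t\ge0 .
\end{equation}
Hence $e^{-\sigma^2L}$ is the deconvolution used in \cite{SKMV,UM}. Expressions such as $Lf^2$ mean $L(f^2)$.

\begin{lemma}\label{lem:heat}
Let $\Sigma_0$ be positive definite, and let $f\ne0$ have degree $k$.
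\begin{enumerate}
\item For $t>0$, the polynomial $e^{tL}f^2$ is positive everywhere.
\item $L^kf^2$ is a positive constant. In particular, if $k\ge1$, then no $L$-invariant space of multiples of $f$ contains $f^2$.
\item The form $\langle g_1,g_2\rangle:=L^r(g_1g_2)$ is positive semidefinite on $V$, and its kernel is $V_{<r}$.
\item If $f(a)=0$ and $\nabla f(a)\ne0$, then $Lf^2(a)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 follows from \eqref{eq:heat}. The coefficient of $t^k$ in \eqref{eq:heat} gives $L^kf^2=k!\,\E f_k(\xi)^2$, where $f_k$ is the leading form of $f$. This proves parts 2 and 3. Part 4 follows from $Lf^2=2fLf+\nabla f^\top\Sigma_0\nabla f$.
\end{proof}

\subsection{The three estimators}

The data enter only through the functional $\ell_\cD(p):=\frac1N\sum_k p(d^{(k)})$ on $\cP$. For $\ell=\ell_\cD$, define a bilinear form on $V$ by
\begin{equation}\label{eq:Q}
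Q_t(f,g):=\ell\big(e^{-tL}(fg)\big).
\end{equation}
Up to the factor $N$, the matrix of $Q_{\sigma^2}$ is the adjusted matrix of \cite{UM}. Given a norm on $V$, the estimator $\alss$ minimizes $Q_{\sigma^2}(f,f)/\|f\|^2$. The case $\sigma=0$ is $\ols$.

\begin{definition}\label{def:sol}
A \emph{solution} of the ALS problem is a pair $(t,f)$, with $t\ge0$ and $f\in V\setminus\{0\}$, such that $Q_t$ is positive semidefinite and $f$ lies in its kernel.
\end{definition}

Then $t$ estimates $\sigma^2$, and $\als$ is the coefficient vector of $f$. The form $Q_0$ is positive semidefinite. By continuity, a solution exists if and only if $Q_t$ fails to be positive definite for some $t\ge0$.

\subsection{Data with prescribed moments}

Let $\cM\subset\cP^*$ be the set of functionals $p\mapsto\int p\,d\mu$, where $\mu$ is a finite positive measure with support $\R^q$ and finite moments up to order $2r$.

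\begin{lemma}\label{lem:data}
The set $\cM$ is an open convex cone. Every $\ell\in\cM$ is a positive multiple of $\ell_\cD$ for some finite set $\cD$.
\end{lemma}

\begin{proof}
Convexity is clear. Let $B$ be the unit ball. For small $u\in\cP$, the measure $(1+u\mathbf 1_B)\mu$ defines an element of $\cM$. The form $\int_B up\,d\mu$ is positive definite on $\cP$, so these elements fill a neighbourhood of $\ell$.

The last assertion is a case of the theorem of Seymour and Zaslavsky \cite{SZ}: for a finite positive measure of full support on a path-connected space, the mean of a continuous integrable map into $\R^k$ equals its unweighted average over some finite set.
\end{proof}

A positive factor in $\ell$ does not affect the estimators. We may thus treat each $\ell\in\cM$ as a data set.

\section{Existence of solutions}\label{sec:exist}

In this section $\Sigma_0$ has any rank $s\ge1$. After a linear change of coordinates, $\Sigma_0=J_s:=\operatorname{diag}(I_s,0)$. Write $x=(y,z)$, where $y\in\R^s$ is the noisy part. For a finite nonempty set $S\subset\R^{q-s}$, put
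\[
\deg_S f:=\max_{z\in S}\deg f(\cdot,z),
\]
where the zero polynomial has degree $-\infty$. For $s=q$ this is the usual degree.

\begin{theorem}\label{thm:exist}
The ALS problem has a solution for every data set whose projection to the $z$-coordinates is $S$ if and only if $V$ contains a nonzero $f$ for which $\deg_Sf$ is odd or $-\infty$.
\end{theorem}

\begin{proof}
Let $\xi\sim\cN(0,I_s)$. We use the following consequence of \eqref{eq:heat}. If $\deg p(\cdot,z)\le2k$, then $e^{tL}p(y,z)$ has degree at most $k$ in $t$. Its coefficient of $t^k$ is $\E\,p_{2k}(\xi,z)$, where the subscript denotes the part of that degree in $y$.
\begin{enumerate}
\item (Sufficiency.) This is the argument of \cite[Theorem 4]{UM}. If $\deg_Sf=-\infty$, then $Q_0(f,f)=0$. If $k=\deg_Sf$ is odd, the coefficient of $t^k$ in $Q_t(f,f)$ is the average of $-\E f_k(\xi,z)^2$ over the data. It is negative, so $Q_t(f,f)<0$ for large $t$.

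\item (Choice of a basis.) Suppose that $\deg_Sf$ is finite and even for all nonzero $f\in V$. Choose the basis $\phi_i$ adapted to the filtration of $V$ by $\deg_S$. Let $\deg_S\phi_i=2k_i$, and let $\psi_i$ be the part of $\phi_i$ of degree $2k_i$ in $y$. By this choice, the $\psi_i$ are linearly independent on $\R^s\times S$. Hence the matrix
\[
G_{ij}:=\frac1{|S|}\sum_{z\in S}\E\,\psi_i(\xi,z)\psi_j(\xi,z)
\]
is positive definite.

\item (Data without a solution.) Let $\gamma\ge1$. By Lemma~\ref{lem:data}, some finite set $X\subset\R^s$ has the same moments up to order $2r$ as
\[
\tfrac12\cN(0,\gamma I_s)+\tfrac12\cN(0,3\gamma I_s).
\]
For $\cD=X\times S$ we get
\[
Q_{\gamma t}(\phi_i,\phi_j)=\frac1{2|S|}\sum_{\tau\in\{1,3\}}\sum_{z\in S}e^{\gamma(\tau-t)L}(\phi_i\phi_j)(0,z).
\]
Put $\eta_\tau:=(\tau-t)/(1+t)$. For all $t\ge0$ we have $\frac13\le\max(|\eta_1|,|\eta_3|)\le3$. Therefore, uniformly in $t\ge0$,
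\[
\frac{Q_{\gamma t}(\phi_i,\phi_j)}{(\gamma(1+t))^{k_i+k_j}}
=\frac12\sum_{\tau\in\{1,3\}}\eta_\tau^{k_i}G_{ij}\eta_\tau^{k_j}+O(1/\gamma).
\]
The smallest eigenvalue of the main term is at least $\frac12\,3^{-r}\lambda_{\min}(G)$. For large $\gamma$, all the forms $Q_t$, $t\ge0$, are thus positive definite.\qedhere
\end{enumerate}
\end{proof}

\begin{corollary}\label{cor:exist}
\leavevmode
\begin{enumerate}
\item For positive definite $\Sigma_0$, a solution exists for all data if and only if $V$ contains a polynomial of odd degree.
\item For $\Sigma_0=J_s$ and monomial $V$, a solution exists for all data if and only if $|\alpha|_s$ is odd for some $\alpha\in\fA$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part 1 is the case $s=q$. In part 2, $\deg_Sx^\alpha$ is either $|\alpha|_s$ or $-\infty$, which gives sufficiency. For necessity, take for $S$ a grid on which no nonzero polynomial of degree at most $r$ vanishes. Then $\deg_S$ is the degree in $y$.
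\end{proof}

\begin{lemma}\label{lem:C}
Let $\Sigma_0$ be positive definite, and let all nonzero elements of $V$ have even degree. Then the set $C$ of all $\ell\in\cM$ without a solution is nonempty, convex and open.
\end{lemma}

\begin{proof}
The set $C$ contains the Gaussian mixture constructed above. It is defined in $\cM$ by the linear inequalities $\ell(e^{-tL}f^2)>0$, so it is convex. As $t\to\infty$,
\[
(-t)^{-k_i-k_j}Q_t(\phi_i,\phi_j)\to\ell(1)G_{ij}
\]
locally uniformly in $\ell$. Near a given $\ell$, positive definiteness therefore needs to be checked only on a compact interval of $t$, and this is an open condition.
\end{proof}

\section{Invariance groups of the estimators}\label{sec:inv}

From now on $\Sigma_0$ is positive definite and $m\ge2$.

\subsection{Definition and summary of results}

For a given estimator, let $\Sol(\cD)$ be the set of all polynomials that it may return. We use the notion of invariance from \cite{SKMV,UM}, required for all data.

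\begin{definition}\label{def:inv}
Let $T$ be a bijection of $\R^q$. An estimator is \emph{$T$-invariant} if, for every data set $\cD$,
\[
\{T(Z(f)) : f\in\Sol(\cD)\}=\{Z(f) : f\in\Sol(T(\cD))\}.
\]
\end{definition}

Except in Corollary~\ref{cor:bij}, we take $T(x)=Kx+b$ with $K$ nonsingular. Put
\[
V':=\{f\circ T : f\in V\},\qquad \Sigma':=K^{-1}\Sigma_0K^{-\top},\qquad
L':=\frac12\sum_{i,j}\Sigma'_{ij}\partial_i\partial_j .
\]
We call $T$ a \emph{similarity} of ratio $\rho>0$ if $K\Sigma_0K^\top=\rho^2\Sigma_0$, that is, if $L'=\rho^{-2}L$.

\begin{theorem}\label{thm:main}
The estimator $\als$ is $T$-invariant if and only if $V'=V$ and at least one of the following holds:
\begin{itemize}
\item[\textup{(a)}] $L'=cL$ on $V^2$ for some $c>0$;
\item[\textup{(b)}] $r$ is odd, and the restrictions of $L$ and $L'$ to $V^2$ have rank one and the same kernel.
\end{itemize}
\end{theorem}

The other two estimators depend on the norm.

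\begin{theorem}\label{thm:norm}
Let the norm on $V$ come from an inner product. Then $\ols$ is $T$-invariant if and only if $V'=V$ and there is $c>0$ with $\|f\circ T\|=c\|f\|$ for all $f\in V$. The same holds for $\alss$ if $T$ is a similarity of ratio $\rho$ and the transformed data are fitted with noise level $\rho\sigma$.
\end{theorem}

Table~\ref{tab} shows what these theorems give in the setting of \cite[Table 2]{UM}. It is verified in Section~\ref{sec:conseq}.

\begin{table}[!ht]
\caption{Necessary and sufficient conditions for invariance under all transformations of a given type. Here $V$ is monomial, $\Sigma_0=I$, $\|\theta\|^2=\sum w_\alpha\theta_\alpha^2$, and the $c_k$ are arbitrary positive numbers.}
\label{tab}
\centering\small
\begin{tabular}{|l|c|c|}\hline
 & $\ols$ and $\alss$ & $\als$\\\hline
Orthogonal maps & $\fA$ is a union of degree sets, & $\fA$ is a union\\
 & and $w_\alpha=c_{|\alpha|}\,\alpha!/|\alpha|!$ & of degree sets\\\hline
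Uniform scalings & $\fA$ lies in one degree set & always\\\hline
Translations & never & $\fA$ is a lower set\\\hline
Similarities & never & $\fA$ is triangular\\\hline
\end{tabular}
\end{table}

\subsection{Preliminary lemmas}\label{sec:prelim}

By the chain rule, $L'(p\circ T)=(Lp)\circ T$. Thus $(t,f)$ solves the problem $(V,L)$ for $T(\cD)$ if and only if $(t,f\circ T)$ solves the problem $(V',L')$ for $\cD$. So invariance of $\als$ means that \emph{the problems $(V,L)$ and $(V',L')$ return the same zero sets for the same data}. Note that $V'$ has the same $m$ and $r$ as $V$, that $L$ and $L'$ commute, and that Lemma~\ref{lem:heat} applies to $L'$ too.

\begin{note}\label{note:alg}
We need three elementary facts.
\begin{enumerate}
\item A rational function $R$ with $RV\subset V$ is constant. Indeed, by the Cayley--Hamilton theorem it satisfies a polynomial equation with constant coefficients.
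\item Let $h$ be the greatest common divisor of all elements of $V$, and let $0\ne f\in V$. Then $f/h$ and $g/h$ are coprime for all $g$ outside a finite union of proper subspaces of $V$. There is one subspace for each irreducible factor of $f/h$.
\item Let $p(f)\in\cP$ depend polynomially on $f\in V$. If $p(f)\in fV$ on a Zariski-dense set, then $p(f)\in fV$ for all $f\ne0$. Indeed, the condition reads $p(f)\wedge f\phi_1\wedge\dots\wedge f\phi_m=0$.
\end{enumerate}
\end{note}

\begin{definition}
A polynomial $f\in V$ of degree $r$ is \emph{admissible} if there are points $a_1,\dots,a_{m-1}\in Z(f)$ such that $\nabla f(a_i)\ne0$ for all $i$, and the evaluations at these points are linearly independent both on $V$ and on $V'$.
\end{definition}

For admissible $f$, each of the spaces $V$ and $V'$ contains at most one polynomial with zero set $Z(f)$, up to a scalar factor.

\begin{lemma}\label{lem:adm}
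The admissible polynomials form a nonempty open subset of $V$.
\end{lemma}

\begin{proof}
Openness follows from the implicit function theorem. For a tuple $a=(a_1,\dots,a_{m-1})$, consider
\[
f_a(x):=\det[\phi(a_1),\dots,\phi(a_{m-1}),\phi(x)].
\]
Each requirement on $f_a$ and $a$ says that some polynomial map of $a$ does not vanish. It suffices to meet the requirements one at a time.

Independence can be achieved on any $m$-dimensional space of functions. If $m$ points give independent evaluations on $V$, the polynomials $f_a$ obtained by omitting one point form a basis of $V$. One of them has degree $r$. Finally, fix $a_2,\dots,a_{m-1}$ with independent evaluations, and let $g_1,g_2$ span the elements of $V$ that vanish there. Then $\nabla f_a(a_1)$ is a nonzero constant times $(g_1\nabla g_2-g_2\nabla g_1)(a_1)$. This is not identically zero, because $g_2/g_1$ is not constant. The other points are treated in the same way.
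\end{proof}

The next lemma gives a large family of data with a prescribed fit.

\begin{lemma}\label{lem:fibre}
Let $f$ be admissible and $U:=fV$. There is a nonempty open set $\Omega\subset U^\perp\times(0,\infty)$ with the following property. For $(\lambda,t)\in\Omega$, the functional $\ell=\lambda e^{tL}$ lies in $\cM$, the pair $(t,f)$ is a solution for $\ell$, and no solution has a smaller $t$.
\end{lemma}

\begin{proof}
Let $\lambda_0(p):=\sum_ip(a_i)$. Then $\lambda_0\in U^\perp$, and $\lambda_0e^L\in\cM$ by \eqref{eq:heat}. So $\lambda e^{tL}\in\cM$ for $(\lambda,t)$ near $(\lambda_0,1)$.

We have $Q_{t-s}(g_1,g_2)=\lambda(e^{sL}(g_1g_2))$. Write this form in a basis that starts with $f$. For $\lambda\in U^\perp$, the entries of its first row and column are divisible by $s$. Dividing this row and this column by $\sqrt s$ gives a matrix that is continuous in $(\lambda,s)\in U^\perp\times[0,2]$.

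At $\lambda=\lambda_0$ this matrix is positive definite. For $s>0$ this follows from Lemma~\ref{lem:heat}(1). For $s=0$ it is block diagonal: the first block is $\lambda_0(Lf^2)>0$, and the second is positive definite by independence of the evaluations. By compactness, the matrix stays positive definite for all $s\in[0,2]$ when $\lambda$ is near $\lambda_0$. Hence $Q_\tau$ is positive definite for $0\le\tau<t$, and $Q_t$ is positive semidefinite with kernel $\R f$.
\end{proof}

The last lemma of this subsection explains case (b).

\begin{lemma}\label{lem:rank1}
Let $V'=V$, and let $L$ and $L'$ have rank one on $V^2$, with the same kernel. Then $V_{<r}$ contains only constants, and there are polynomials $\omega,\omega'$ with
\begin{equation}\label{eq:rank1}
L(fg)=\langle f,g\rangle\,\omega,\qquad L'(fg)=\langle f,g\rangle\,\omega'\qquad(f,g\in V).
\end{equation}
If both problems have solutions for some data, then they return the same polynomials.
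\end{lemma}

\begin{proof}
The nonzero functional $L^r$ on $V^2$ vanishes on the common kernel, which is a hyperplane. This gives \eqref{eq:rank1}. For $g\in V_{<r}$ we get $Lg^2=0$, so $g$ is constant by Lemma~\ref{lem:heat}(2).

By \eqref{eq:rank1}, the forms \eqref{eq:Q} of both problems belong to the pencil $Q_0-\nu\langle\cdot,\cdot\rangle$, $\nu\in\R$. At most one member of this pencil is positive semidefinite and singular. Indeed, let $\nu_1<\nu_2$ give two such members, and let $f\ne0$ lie in the kernel of the first. Evaluating the second at $f$ gives $(\nu_1-\nu_2)\langle f,f\rangle\ge0$. Then $f$ is a nonzero constant with $Q_0(f,f)=0$, which is impossible. So both problems return the nonzero elements of the same kernel.
\end{proof}

\subsection{The fits determine the space of polynomials}

\begin{lemma}\label{lem:V}
If $\als$ is $T$-invariant, then $V'=V$.
\end{lemma}

\begin{proof}
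Fix an admissible $f$, and take $U$ and $\Omega$ from Lemma~\ref{lem:fibre}. By invariance, for each $(\lambda,t)\in\Omega$ the second problem has a solution $(t',f')$ for $\lambda e^{tL}$, with $Z(f')=Z(f)$. By admissibility, we may take the same $f'$ for all $(\lambda,t)$. With $U':=f'V'$, we obtain:
\begin{equation}\label{eq:key}
\text{for each }(\lambda,t)\in\Omega\text{ there is }t'\in\R\text{ with }\lambda e^{tL-t'L'}\in(U')^\perp .
\end{equation}
All elements of $U$ and $U'$ vanish at $a_1$. The rest of the proof has four steps.
\begin{enumerate}
\item (Dimension count.) Let $n:=\dim U^\perp$ and
\[
\chi(t,t'):=m-\dim\big(U\cap e^{tL-t'L'}U'\big).
\]
Consider the real algebraic set of all $(\lambda,t,t')\in U^\perp\times\R^2$ such that $\lambda$ annihilates $e^{tL-t'L'}U'$. By \eqref{eq:key}, its dimension is at least $n+1$. Its fibre over $(t,t')$ is a linear space of dimension $n-\chi(t,t')$. Hence $\{\chi=0\}$ has dimension at least one, or $\{\chi=1\}$ has dimension two. Since $\chi\le1$ is an algebraic condition, at least one of the following holds:
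\[
\text{(A) }\ \chi=0\text{ at two distinct points};\qquad
\text{(B) }\ \chi\le1\text{ on }\R^2 .
\]

\item (In case (A), $U=U'$.) Let $(\tau,\tau')$ be the difference of the two points, and $D:=\tau L-\tau'L'$. Then $e^DU=U$. The nilpotent operator $D$ is a polynomial in $e^D$, so $DU\subset U$. Thus $\chi=0$ on the whole line through the two points. By Lemma~\ref{lem:heat}(2), $U$ is not $L'$-invariant, so $\tau\ne0$. The line therefore contains a point $(0,t')$, and $e^{-t'L'}U'=U$.

If $t'<0$, then $U$ contains the everywhere positive polynomial $e^{-t'L'}(f')^2$. If $t'>0$, then $U'$ contains the everywhere positive polynomial $e^{t'L'}f^2$. Both are impossible, so $t'=0$.

\item (In case (B), $f\in V'$.) The Pl\"ucker coordinates of $e^{tL}U'$ are polynomials in $t$. So these spaces have a limit $W$ in the Grassmannian as $t\to\infty$. This limit is fixed by each $e^{sL}$, so it is $L$-invariant. It contains $1$, because $t^{-\deg f'}e^{tL}(f')^2$ tends to a positive constant. Passing to the limit in (B) gives $\dim(U\cap W)\ge m-1$. Since $1\notin U$,
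\[
W=\R\oplus(U\cap W).
\]
Let $u$ be a nonzero element of $U\cap W$ of least degree. Then $Lu\in W$, and minimality of the degree forces $Lu$ to be constant. Note that $f$ divides $u$.

We claim that $f$ has no nonconstant factor $p\ge0$. If $\deg u\le2$, such a factor would be a scalar multiple of $f$, contrary to $\nabla f(a_1)\ne0$. If $\deg u\ge3$, we use the argument of Brelot and Choquet \cite{BC}. Write $u=pv$, and mark leading forms by a bar. Then $L\bar u=0$ and $\bar p\ge0$. In coordinates where $\Sigma_0=I$, the form $\bar u$ is harmonic. So it is orthogonal on the unit sphere to all polynomials of lower degree \cite[Ch.~5]{ABR}. Thus $\bar u\bar v=\bar p\,\bar v^2$ has zero integral over the sphere, which is impossible.

By the claim, $f$ is square-free and each of its irreducible factors changes sign. An irreducible real polynomial that changes sign divides every polynomial that vanishes on its real zero set \cite[Theorem 4.5.1]{BCR}. Hence $f$ divides $f'$. As $\deg f'\le r=\deg f$, the two are proportional.

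\item (Varying $f$.) By Lemma~\ref{lem:adm}, one of the two cases holds for a set of $f$ that spans $V$. If it is (B), then $V\subset V'$, and the dimensions agree.

If it is (A), then $V'=(f/f')V$ for all $f$ in this set. By Note~\ref{note:alg}(1), all these ratios $f/f'$ are scalar multiples of one rational function $R$. From $f'\in V'=RV$ we get $R^{-2}f\in V$. Hence $R^{-2}V\subset V$, so $R$ is constant and $V'=V$.\qedhere
\end{enumerate}
\end{proof}

\subsection{What the fits determine about the noise}

\begin{lemma}\label{lem:L}
If $\als$ is $T$-invariant, then either \textup{(a)} holds, or $L$ and $L'$ have rank one on $V^2$ and the same kernel.
\end{lemma}

\begin{proof}
Let $f$ be admissible. By Lemma~\ref{lem:V}, we may take $f'=f$ and $U'=U$ in \eqref{eq:key}.
\begin{enumerate}
\item (Tangent vectors.) Consider the polynomial map
\[
\Phi(\lambda,t,s):=\lambda e^{tL+sL'},\qquad(\lambda,t,s)\in U^\perp\times\R^2 .
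\]
By \eqref{eq:key}, it sends the open set $\Omega\times\R$ into $\{\mu e^{\tau L'}:\mu\in U^\perp,\ \tau\in\R\}$. This semialgebraic set has dimension at most $n+1$. So the Jacobian of $\Phi$ has rank at most $n+1$ on an open set, and hence everywhere. At $(\lambda,0,0)$, its image is $U^\perp+\R\lambda L+\R\lambda L'$. Thus $\lambda L$ and $\lambda L'$ are linearly dependent on $U$, for every $\lambda\in U^\perp$.

For $p\in\cP$, let $[p]$ be the linear form $\lambda\mapsto\lambda(p)$ on $U^\perp$. It is zero exactly when $p\in U$. We have obtained the identity of quadratic forms
\begin{equation}\label{eq:quad}
[Lu]\,[L'f^2]=[L'u]\,[Lf^2]\qquad(u\in U).
\end{equation}

\item (Two alternatives.) By Lemma~\ref{lem:heat}(4), both $[Lf^2]$ and $[L'f^2]$ are positive on the evaluation at $a_1$. If they are proportional, then \eqref{eq:quad} gives
\begin{equation}\tag{I}
(L'-c_fL)U\subset U\quad\text{for some }c_f>0 .
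\end{equation}
Otherwise, unique factorization in \eqref{eq:quad} gives a linear functional $\pi$ on $U$, with $\pi(f^2)=1$, such that $[Lu]=\pi(u)[Lf^2]$ and $[L'u]=\pi(u)[L'f^2]$. Let $\pi(u)=0$. Then $Lu$ and $L'u$ lie in $U$, and
\[
\pi(Lu)[L'f^2]=[L'Lu]=[LL'u]=\pi(L'u)[Lf^2].
\]
So $\pi(Lu)=\pi(L'u)=0$, and $\ker\pi$ is invariant under $L$ and $L'$. For $fg\in\ker\pi$, the constant $L^r(fg)$ lies in $U$, so it is zero. Since $\langle f,f\rangle>0$, comparing dimensions gives $\ker\pi=\{fg:\langle f,g\rangle=0\}$. Thus
\begin{equation}\tag{II}
L(fg),\,L'(fg)\in fV\quad\text{for all }g\in V\text{ with }\langle f,g\rangle=0 .
\end{equation}
By Lemma~\ref{lem:adm}, either (I) or (II) holds for a Zariski-dense set of $f\in V$.

\item (Alternative (I) gives (a).) For $c\in\R$, the expression $(L'-cL)^r(fg)$ defines a bilinear form on $V/V_{<r}$. As a polynomial in $c$, it has the nondegenerate leading coefficient $(-1)^r\langle\cdot,\cdot\rangle$. So it is degenerate for only finitely many $c$. If (I) holds for an admissible $f$, then for every $g\in V$ the constant $(L'-c_fL)^r(fg)$ lies in $U$ and is zero. Hence $c_f$ is one of these finitely many values.

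One value $c$ therefore occurs on a Zariski-dense set. Put $D:=L'-cL$. By Note~\ref{note:alg}(3), $D(fg)\in fV\cap gV$ for all nonzero $f,g\in V$. So $D(fg)/h^2$ is a polynomial divisible by $f/h$ and by $g/h$. If these are coprime, then $fg$ divides $D(fg)$, and comparing degrees gives $D(fg)=0$. By Note~\ref{note:alg}(2) and linearity, $D=0$ on $V^2$.

\item (Alternative (II) gives rank one.) Substitute $\langle f,f\rangle g-\langle f,g\rangle f$ for $g$ and use Note~\ref{note:alg}(3). This shows that (II) holds for every $f$ of degree $r$. In particular, for $g\in V_{<r}$ we have $L(fg)\in fV$ for all such $f$, and hence for all $f\ne0$. Comparing degrees, we see that $fV_{<r}$ is $L$-invariant. Taking $f\in V_{<r}$, we conclude from Lemma~\ref{lem:heat}(2) that $V_{<r}$ contains only constants.

Now let $\deg f=r$ and $\langle f,g\rangle=0$. If $g$ is constant, then $L(fg)$ is a multiple of $f$ of lower degree, so it is zero. Otherwise $\deg g=r$, and (II) gives $L(fg)=fv_1=gv_2$ with $v_1,v_2\in V_{<r}$. These are constants, and $f,g$ are linearly independent, so again $L(fg)=0$. The same reasoning applies to $L'$.

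Thus $L$ and $L'$ annihilate all products of orthogonal elements. Take an orthonormal basis $g_i$ of a complement of $V_{<r}$. Using the orthogonal pairs $(g_i,g_j)$ and $(g_i+g_j,g_i-g_j)$, $i\ne j$, we obtain \eqref{eq:rank1}. By Lemma~\ref{lem:heat}(2), $\omega$ and $\omega'$ are nonzero.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $V'=V$. Under (a), $L'=cL$ on $V^2$; as the operators commute, $e^{-tL'}=e^{-ctL}$ on $V^2$. So the two problems differ only by a rescaling of $t$. Under (b), both problems always have solutions by Corollary~\ref{cor:exist}, and Lemma~\ref{lem:rank1} applies. This proves sufficiency.

For necessity, by Lemmas~\ref{lem:V} and~\ref{lem:L}, it remains to derive (a) in the rank-one case with even $r$. By Lemma~\ref{lem:rank1}, all nonzero elements of $V$ then have degree $0$ or $r$, so Lemma~\ref{lem:C} applies. By invariance, the set $C$ is the same for both problems. By Lemma~\ref{lem:fibre}, $C\ne\cM$. Since $\cM$ is connected, the boundary of $C$ meets $\cM$. This boundary is locally the graph of a convex function, which is differentiable almost everywhere. So we can choose a boundary point $\ell\in\cM$ at which $C$ has a unique supporting hyperplane.

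As $C$ is open, $\ell\notin C$. By Lemma~\ref{lem:rank1}, the two problems have solutions $(t,f)$ and $(t',f)$ with the same $f$. For $\ell\in\cM$ the form $Q_0$ is positive definite, so $t,t'>0$ and $f$ is not constant. The polynomials $e^{-tL}f^2$ and $e^{-t'L'}f^2$, viewed as linear forms on $\cP^*$, are positive on $C$ and vanish at $\ell$. Hence they are proportional. They have the same leading form, so they are equal. Thus $e^{tL-t'L'}$ fixes $f^2$, and its logarithm $tL-t'L'$ annihilates $f^2$. Now \eqref{eq:rank1} gives $t\omega=t'\omega'$, which is (a).
\end{proof}

\begin{note}
The algorithm of \cite{Mar,UM} returns only the solutions with the smallest $t$. Theorem~\ref{thm:main} holds for this convention too, with the same proof, because the solutions given by Lemma~\ref{lem:fibre} are of this kind.
\end{note}

\subsection{Estimators that depend on a norm}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
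Put $t:=\sigma^2$, with $t=0$ for $\ols$. Give $V'$ the norm $\|f\circ T\|':=\|f\|$. In the similarity case $\rho^2tL'=tL$. So in both cases we must compare the minimizers of
\[
\lambda(g^2)/\|g\|^2\ \text{ on }V\qquad\text{and}\qquad\lambda(g^2)/(\|g\|')^2\ \text{ on }V',
\]
where $\lambda=\ell e^{-tL}$. Sufficiency is now clear. Assume invariance. Every $\lambda\in\cM$ can occur, since $\lambda e^{tL}\in\cM$ by \eqref{eq:heat}. In this proof, orthogonality refers to the inner products of the two norms.
\begin{enumerate}
\item (Data with a given fit.) Let $H_f$ be the orthogonal complement of $f$ in $V$. Then $f$ is an eigenvector of the form $\lambda(g^2)$ exactly when $\lambda\in(fH_f)^\perp$. For an admissible $f_0$ and the functional $\lambda_0$ in the proof of Lemma~\ref{lem:fibre}, the smallest eigenvalue is simple, with eigenvector $f_0$. For small $\varepsilon>0$, the functional $\lambda_1=\lambda_0e^{\varepsilon L}\in\cM$ thus has a simple smallest eigenvalue, with an admissible eigenvector $f_1$.

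The space $(fH_f)^\perp$ depends continuously on $f$. So for each $f$ in a small neighbourhood $\mathcal F$ of $f_1$, it contains a nonempty relatively open set of functionals in $\cM$ for which $f$ is a minimizer. By invariance and admissibility, one polynomial $f'\in V'$ with $Z(f')=Z(f)$ is a minimizer of the second problem for all of them. Let $H'_{f'}$ be its orthogonal complement in $V'$. Then $(fH_f)^\perp\subset(f'H'_{f'})^\perp$, and the dimensions agree. Hence
\begin{equation}\label{eq:H}
fH_f=f'H'_{f'}\qquad(f\in\mathcal F).
\end{equation}

\item (Common divisors.) Let $Y$ be the span of all products of orthogonal pairs in $V$, and define $Y'$ similarly. The spaces $fH_f$, $f\in\mathcal F$, span $Y$, because $f\cdot(\|f\|^2g-(f,g)f)$ is polynomial in $f$. So $Y\subset Y'$. Since $Y'=Y\circ T$, we get $Y=Y'$. For an orthonormal basis $g_i$ of $V$, the space $Y$ is spanned by $g_ig_j$ and $g_i^2-g_j^2$, $i\ne j$. Its greatest common divisor is therefore $h^2$. Hence $h$ is also the greatest common divisor of $V'$.

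\item ($V'=V$ for $m\ge3$.) For a dense set of $f\in\mathcal F$, the space $H_f$ contains $g_1,g_2$ of degree $r$ with $g_1/h$ and $g_2/h$ coprime. To see this, perturb an independent pair in $H_f$ using Note~\ref{note:alg}(2), and then perturb $f$ to restore orthogonality. For such $f$, \eqref{eq:H} shows that $\deg f'=r$ and that $f'$ divides both $fg_i/h$. So $f'$ divides $f$, and $f\in V'$. Thus $V=V'$.

\item ($V'=V$ for $m=2$.) Take an orthonormal basis $g_1,g_2$, and put $F:=(g_1+\mathrm ig_2)/h$. Define $G$ in the same way from $V'$. Both have degree $k=r-\deg h\ge1$. Here bars denote complex conjugation. The polynomials $F,\bar F$ are coprime, and $Y=Y'$ shows that $F^2,\bar F^2$ and $G^2,\bar G^2$ span the same complex pencil.

It is classical that a pencil without a common factor cannot contain four pairwise nonproportional squares; we recall the Wronskian proof. Such squares would be pairwise coprime. The polynomial $F^2\partial_j\bar F^2-\bar F^2\partial_jF^2$ is nonzero for some $j$, and a change of basis of the pencil only multiplies it by a constant. So it would be divisible by $F\bar FG\bar G$, although its degree is less than $4k$. Hence $G$ is proportional to $F$ or $\bar F$, and $V'=V$.

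\item (The norm.) Now we may take $f'=f$, so $H_f=H'_f$ for all $f\in\mathcal F$. The operator that relates the two inner products thus has an open set of eigenvectors, and it is scalar.\qedhere
\end{enumerate}
\end{proof}

\subsection{Consequences for particular bases}\label{sec:conseq}

\begin{corollary}\label{cor:gen}
\leavevmode
\begin{enumerate}
\item $\als$ is invariant under a similarity if and only if it preserves $V$.
\item $\als$ is invariant under all translations if and only if $V$ is closed under partial differentiation. It is invariant under all uniform scalings if and only if $V$ is spanned by homogeneous polynomials.
\item If $V$ contains all linear forms, every affine invariance of $\als$ is a similarity.
\end{enumerate}
\end{corollary}

\begin{proof}
A similarity satisfies (a), which gives part 1. Part 2 follows by expanding $f(x+b)$ in $b$ and $f(\rho x)$ in $\rho$. In part 3, condition (b) forces $r=1$ by Lemma~\ref{lem:rank1}. For $r=1$, (b) implies (a), since $\omega$ and $\omega'$ are positive constants. Applying (a) to $x_ix_j$ gives $\Sigma'=c\Sigma_0$.
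\end{proof}

The condition for translation invariance is the one under which Shklyar \cite{ShPhD} proved uniqueness and consistency; see \cite[Assumption 1]{UM}.

\begin{corollary}\label{cor:mon}
Let $\Sigma_0=I$, let $V$ be monomial, and let every variable occur in $V$. Then the affine invariances of $\als$ are the similarities that preserve $V$, with one exception. If $q\ge3$ is odd and $V=\spn\{1,x_1\cdots x_q\}$, they are all products of permutation matrices and nonsingular diagonal matrices.
\end{corollary}

\begin{proof}
Assume (a), and put $A:=\Sigma'-cI$. For $\beta\in\fA+\fA$ we have $\sum A_{ij}\partial_i\partial_jx^\beta=0$. Different unordered pairs $\{i,j\}$ give different monomials in this sum. For each pair, $\partial_i\partial_jx^\beta\ne0$ for some such $\beta$. So $A=0$, and $T$ is a similarity.

Assume (b) but not (a); then $r\ge3$. By Lemma~\ref{lem:rank1}, all nonzero $\alpha\in\fA$ have $|\alpha|=r$, and the polynomials
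\[
Lx^{2\alpha}=\sum_{i:\,\alpha_i>0}\alpha_i(2\alpha_i-1)x^{2(\alpha-e_i)}
\]
are proportional. The set $\{\alpha-e_i:\alpha_i>0\}$ determines $\alpha$. Indeed, if it has several elements, then $\alpha$ is their coordinatewise maximum; otherwise it is $\{(r-1)e_i\}$ and $\alpha=re_i$. Hence $\fA=\{0,\alpha\}$. Now \eqref{eq:rank1} gives $Lx^\alpha=0$, so $\alpha=(1,\dots,1)$ and $q=r$.

For this $V$, we have $V'=V$ exactly when $\prod_i(Kx+b)_i\in V$. Comparing the parts of degrees $q$ and $q-1$ shows that this holds exactly when $K$ has the stated form and $b=0$. Then $\Sigma'$ is diagonal. So $L$ and $L'$ both have kernel $V$ in the three-dimensional space $V^2$, and (b) holds.
\end{proof}

\begin{proof}[Verification of Table~\ref{tab}]
A monomial space is preserved by all uniform scalings, and it is closed under differentiation exactly when $\fA$ is a lower set. If it is preserved by all rotations, then it is preserved by $A_{ij}:=x_i\partial_j-x_j\partial_i$, $i\ne j$. So $\alpha\in\fA$ and $\alpha_j>0$ imply $\beta:=\alpha+e_i-e_j\in\fA$, and $\fA$ is a union of degree sets. Conversely, such spaces are preserved by all linear maps. A lower set of this kind is triangular. With Corollary~\ref{cor:gen}, this gives the last column.

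For the other column we use Theorem~\ref{thm:norm}. On the compact orthogonal group, its constant $c$ must equal $1$. Then $A_{ij}$ is skew-adjoint, which gives $\alpha_jw_\beta=(\alpha_i+1)w_\alpha$. So $w_\alpha/\alpha!$ depends only on $|\alpha|$. The converse follows from the orthogonal invariance of the Bombieri norm on forms of each degree, as used in \cite[Theorem 5]{UM}. A uniform scaling has eigenvalues $\rho^{|\alpha|}$ on $V$, so for $\rho\ne1$ it is a multiple of an isometry exactly when all degrees agree. A translation acts unipotently, so it is a multiple of an isometry only if it fixes each element of $V$. This cannot hold for all translations, as $m\ge2$.
\end{proof}

For the standard model, $T$ need not be assumed affine, or even continuous.

\begin{corollary}\label{cor:bij}
Let $q\ge2$, and let $V$ consist of all polynomials of degree at most $r$. Then $\als$ is invariant under a bijection $T$ of $\R^q$ if and only if $T$ is a similarity.
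\end{corollary}

\begin{proof}
Assume invariance. For a data set with one point, every nonzero $f\in V$ that vanishes there gives a solution with $t=0$. So $T$ permutes the nonempty sets $Z(f)$. Let $\operatorname{cl}S$ be the set of common zeros of all $f\in V$ that vanish on $S$. Then $T(\operatorname{cl}S)=\operatorname{cl}T(S)$ for nonempty $S$.

Let $|S|=r+1$. If $S$ lies on a line, then $\operatorname{cl}S$ is that line. Otherwise $\operatorname{cl}S=S$. Indeed, any $a\notin S$ lies off the line through some two points of $S$, so $S$ can be covered by $r$ hyperplanes that miss $a$. Consequently $T$ maps lines onto lines. By the fundamental theorem of affine geometry, such a bijection of $\R^q$, $q\ge2$, is affine. Both directions now follow from Corollary~\ref{cor:gen}.
\end{proof}

\section{Examples}\label{sec:examples}

In all examples $\Sigma_0=I$.

\begin{example}[The exceptional model]
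Let $V=\spn\{1,x_1x_2x_3\}$. Both basis elements are harmonic, so the equation $Q_t(f,1)=0$ reads $\ell_\cD(f)=0$. A solution exists by Corollary~\ref{cor:exist}, and the fit is
\[
x_1x_2x_3=\ell_\cD(x_1x_2x_3).
\]
It is invariant under every diagonal scaling, although such a scaling changes the shape of the noise.
\end{example}

\begin{example}[The role of parity]
Let $V=\spn\{1,x_1x_2\}$ and $T=\operatorname{diag}(2,\frac12)$. Then $V'=V$, and (b) holds except that $r$ is even. Let $\cD$ consist of the origin and the four points $(\pm1,\pm1)$. The matrices of $Q_t$ for $\cD$ and for $T(\cD)$ are
\[
\begin{bmatrix}1&0\\0&t^2-\frac85t+\frac45\end{bmatrix}
\qquad\text{and}\qquad
\begin{bmatrix}1&0\\0&t^2-\frac{17}5t+\frac45\end{bmatrix}.
\]
The first is positive definite for all $t$, while the second is singular for two positive values of $t$. So the fit exists for $T(\cD)$ but not for $\cD$.
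\end{example}

\begin{example}[Some common models]
The polynomials with a prescribed degree bound in each variable give a translation invariant $\als$. Spheres, with $V=\spn\{1,x_1,\dots,x_q,\|x\|_2^2\}$, give a fit whose affine invariances are exactly the similarities. The forms of degree $r$ are used to fit unions of $r$ hyperplanes through the origin. For them, $\als$ exists for all data if and only if $r$ is odd.
\end{example}

\section{Conclusions}

The affine invariances of $\als$ are determined by the space $V$ and by the action of the noise Laplacian on $V^2$. Both conditions of Theorem~\ref{thm:main} can be tested by linear algebra. Of the sufficient conditions in \cite{UM}, the conditions on the monomials for existence and for orthogonal invariance are necessary. The condition for translation invariance weakens exactly to $\fA$ being a lower set, and the Bombieri weights are forced up to one factor in each degree. We have not classified invariance for singular $\Sigma_0$, or invariance of $\alss$ under maps that are not similarities.

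\end{document}
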